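# Lower bounds for smoothing Newton algorithms with arbitrary line searches for generalized absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Yu, Han and Ma solve the generalized absolute value equations (GAVE) $Ax+B|x|=b$ by a non-monotone smoothing Newton algorithm based on $\sqrt{\mu^2+t^2}-\mu$. We show that no change of its line search or of its rule for $\mu$ makes it polynomial. Our bounds cover all step sizes in $(0,1]$ and all positive targets for $\mu$, with no descent or neighborhood condition. The start is the origin, or a point of the smoothing path with large $\mu$. Under the column $\mathcal W$-property, every smoothing function in a standard convex class needs $2^{\Omega(\sqrt n)}$ iterations on integer data with $O(n)$-bit entries. Under the stronger condition $\sigma_{\min}(A)>\sigma_{\max}(B)$, the above function needs $\ell^{\Omega(\log \ell)}$ iterations on data of encoding length $\ell$. The second bound is caused by the term $-\mu$. For starts on the smoothing path, it persists for $\sqrt{\mu^2+t^2}-\gamma\mu$ with any fixed $\gamma\in(0,1]$ if $\mu$ must also be made small, whereas $\gamma=0$ admits a polynomial method.

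*2000 Mathematics Subject Classification.* 65H10, 90C33, 90C60

*Keywords.* Generalized absolute value equations; Smoothing Newton algorithm; Line search; Iteration complexity; Lower bound.

## 1 Introduction

For $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we consider the generalized absolute value equations (GAVE)
$$Ax+B|x|-b=0. \tag{1.1}$$
Smoothing Newton algorithms replace $|t|$ by a smooth function $\phi(\mu,t)$ and treat $\mu$ as an unknown. Jiang and Zhang [10] analyzed such an algorithm when $\sigma_{\min}(A)>\sigma_{\max}(B)$. Tang and Zhou [12] did so when the interval matrix $[A-|B|,A+|B|]$ is regular. Chen, Yu, Han and Ma [5] proved global and local quadratic convergence under the column $\mathcal W$-property of $\{A+B,A-B\}$. They use a non-monotone line search and the shifted function
$$\phi(\mu,t)=\sqrt{\mu^2+t^2}-\mu. \tag{1.2}$$
We ask whether a better line search, or a better rule for $\mu$, could turn their convergence theorem into a polynomial bound.

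On the side of upper bounds, Burke and Xu [3] bounded a non-interior method for the linear complementarity problem (LCP) in terms of condition numbers. Xu and Burke [13] gave a polynomial interior method based on smoothing. Recently Dai, Diao, Liu and Zhang [6] obtained a polynomial smoothing Newton method for symmetric cone programming.

On the side of lower bounds, the undamped Newton-min method can cycle on a P-matrix LCP [2], and a class of damped versions can need $n$ iterations [7]. Exponential bounds are known for particular pivot rules [11, 4] and for policy iteration, which takes full Newton steps [9, 8]. They are also known for interior-point methods confined to a neighborhood of the central path [1]. We know of no published lower bound that leaves both the step sizes and the smoothing parameters free.

We leave both free. Each step size may be any number in $(0,1]$, and each target for $\mu$ may be any positive number. They may be chosen with knowledge of the solution, and the residual may grow without restriction. We start at $x=0$, or on the smoothing path with $\mu\ge\|x^*\|$, where $x^*$ is the solution. We prove the following.

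- Suppose $\sigma_{\min}(A)>\sigma_{\max}(B)$. With (1.2), reaching componentwise accuracy $1/2$ can take $\ell^{\Omega(\log\ell)}$ iterations, where $\ell$ is the encoding length. It can take $2^{\Omega(\sqrt n)}$ iterations if exponentially long entries are allowed. The same holds for every smoothing function of Definition 2.1 that falls below $|t|$ somewhere, provided $\mu$ must also be made small (Theorem 4.1).
- Under the same condition, the unshifted function $\sqrt{\mu^2+t^2}$ admits a polynomial method from starts on its smoothing path (Proposition 5.1). So the shift, which leaves the derivative in $x$ unchanged, changes the complexity.
- Under the column $\mathcal W$-property, no smoothing function of Definition 2.1 helps. Each needs $2^{\Omega(\sqrt n)}$ iterations on integer data with $O(n)$-bit entries (Theorem 4.2).

The second item shows that the first cannot follow from a lower bound for the nonsmooth iteration alone. Our construction uses a recursion in the style of Murty [11]. The idea of delaying a profitable switch by a stream of distractions comes from Friedmann [9] and Fearnley [8]. We add a delay that works for all step sizes, and a scalar equation that blocks progress while $\mu$ is large.

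Section 2 fixes the class of algorithms. Section 3 constructs the instances, and Section 4 proves the lower bounds. Section 5 treats the unshifted function, and Section 6 concludes.

**Notation.** $\|\cdot\|$ is the 2-norm, $t_+=\max\{t,0\}$, and $e$ is the all-ones vector.

## 2 Preliminaries

**Lemma 2.1** ([5, Theorem 1.1 and Lemma 2.3]). *The pair $\{A+B,A-B\}$ has the column $\mathcal W$-property if and only if $A+BD$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$. In that case (1.1) has a unique solution $x^*$.*

**Definition 2.1.** A *smoothing function* is $\phi(\mu,t)=\mu\psi(t/\mu)$ for $\mu>0$, where $\psi$ is nonnegative, even, convex and differentiable, and $\psi(t)-|t|$ is bounded. It *undershoots* if $\psi(t)<|t|$ for some $t$.

Examples of $\psi$ are $(1+|t|^r)^{1/r}$ with $r>1$, as in [10, 12], and $\sqrt{1+t^2}-\gamma$ with $0\le\gamma\le1$. The latter undershoots exactly when $\gamma>0$. Since $\psi'(0)=0$, the function $\psi-\psi(0)$ always undershoots.

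Let $z=(\mu,x)$, $\Phi(z)=(\phi(\mu,x_j))_j$ and $H(z)=(\mu,\ Ax+B\Phi(z)-b)$. The *smoothing path* consists of the points with $Ax+B\Phi(z)=b$.

**Definition 2.2.** A *damped sequence* is any sequence with
$$H'(z^{(k)})\Delta z^{(k)}=-H(z^{(k)})+(\beta^{(k)},0),\qquad z^{(k+1)}=z^{(k)}+\alpha^{(k)}\Delta z^{(k)},$$
where $\alpha^{(k)}\in(0,1]$ and $\beta^{(k)}>0$. It has a *cold start* if $x^{(0)}=0$ and $\mu^{(0)}>0$. It has a *central start* if $z^{(0)}$ is on the smoothing path and $\mu^{(0)}\ge\|x^*\|$. A vector $x$ is *accurate* if $|x_j-x_j^*|<\frac12\max\{1,|x_j^*|\}$ for all $j$.

Algorithm 1 of [5] generates a damped sequence for every admissible choice of its parameters.

Put $\chi(t)=\psi(t)-t\psi'(t)$ and $t_j=x_j/\mu$. The full step from $z$ leads to the *Newton point* $(\beta,\hat x)$ given by
$$A\hat x+B\hat y=b,\qquad \hat y_j=\psi'(t_j)\hat x_j+\chi(t_j)\beta. \tag{2.1}$$
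It does not change when $z$ is multiplied by a positive number, or when $(A,B,b)$ is multiplied on the left by a nonsingular matrix.

We have $|\psi'|\le1$, so $\psi(t)-t$ is nonincreasing. Hence an undershooting function satisfies, for all large $\Lambda$,
$$\big|\psi(t)-|t|\big|\le\Lambda\ \text{ for all }t,\qquad \psi(\Lambda)\le\Lambda-1/\Lambda. \tag{2.2}$$
For (1.2) this holds for all $\Lambda\ge2$. Evaluating the tangent at $t$ in the points $0$ and $\Lambda$, we obtain from (2.2)
$$-\Lambda\le\chi(t)\le\psi(0)\le\Lambda,\qquad |t|-t\psi'(t)\le2\Lambda,\qquad \chi(t)\le\Lambda(1-\psi'(t))-1/\Lambda. \tag{2.3}$$

We describe our instances as LCPs. Given $M$, $q$ and a positive diagonal matrix $S$, set
$$A=SMS^{-1}+I,\qquad B=SMS^{-1}-I,\qquad b=-2Sq. \tag{2.4}$$
The substitution $x=S(u-v)$, $y=S(u+v)$ turns $Ax+By=b$ into $v=Mu+q$. It turns $y=|x|$ into $\min\{u_j,v_j\}=0$ for all $j$. We call $(u_j,v_j)$ a *pair* and $S_{jj}$ its *scale*.

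## 3 The instances

### 3.1 The construction

Fix integers $d\ge1$ and $p\ge2$, and put
$$m=2p+1,\quad T=p^d,\quad J=6pd,\quad \Gamma=m^{4d},\quad \Lambda=m^{10d},\quad \lambda=\Lambda^{-2}.$$
Let $\eta_0=1$. For $i=1,\dots,d+1$ let
$$\kappa_i=\begin{cases}\Lambda^{-2}&\text{(family I)},\\ \eta_{i-1}\Lambda^{-2J-10}&\text{(family II)},\end{cases}\qquad \eta_i=\kappa_i\eta_{i-1}\Lambda^{-8}.$$
Finally, let $\theta=\eta_{d+1}\Lambda^{-3}$, $K=\theta^{-6}$ and $\epsilon=\theta^{14}\Lambda^{-2J-3}$.

**The sensor.** This is a pair $(u_\circ,v_\circ)$ of scale 1, with
$$v_\circ=\epsilon u_\circ-1.$$

**The gates.** A gate has an *input* $\xi$, an *output* $w$ and a parameter $\eta$. It contributes a pair $(w,f)$ with
$$f=\eta(w-\xi)-h. \tag{3.1}$$
There are two kinds of gates. A *plain gate* has $\eta=1$ and $h=0$. A *latch* of level $i$ has $\eta=\eta_i$ and $\kappa=\kappa_i$. For each *signal* $g_l$ of level $i$, defined below, the latch contributes a further pair $(s_l,\ s_l-a_l)$, where
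$$h=\lambda\sum_l s_l,\qquad \omega=w-2h,\qquad a_l=\kappa g_l-\omega. \tag{3.2}$$

**The wiring.** The *master* is the only latch of level $d+1$. We mark its quantities with the subscript 0. Its input is $\xi_0=1+v_\circ/\theta$, and we put $X_d=mw_0-1$. For $i=d,\dots,1$, level $i$ consists of:

- $2p$ latches with outputs $w_{i,\nu}$, whose inputs are $X_i$ for $\nu=1$ and $w_{i,\nu-1}-1$ for $\nu=2,\dots,2p$;
- $4p$ plain gates with outputs $w'_{i,\nu}$ and $w''_{i,\nu}$, whose inputs are $w_{i,\nu}$ and $w_{i,\nu}-1$, respectively.

The input of the next level is
$$X_{i-1}=m\sum_{\nu=1}^{2p}(-1)^{\nu-1}(w'_{i,\nu}-w''_{i,\nu})-1 .$$

Level $i$ *watches* the plain gates of levels $\le i$ and the latches of levels $<i$. Its signals are the quantities $-w,-f,-h$ of all watched gates. There are at most $3J$ of them, and $3J\lambda\le1/8$. Let $R_i$ be the largest signal of level $i$. Plain gates supply the zero signal, so
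$$0\le R_1\le\dots\le R_{d+1}.$$

**The scales.** Number the gates $0,1,\dots,J$ in the order listed. For gate $j$, the pair $(w,f)$ has scale $K_j=K\Lambda^{J-j+1}\eta^{-1/2}$, and its other pairs have scale $K_j/\Lambda$. These scales are powers of $\Lambda$ and are at least $K$.

The second member of each pair is affine in the first members $u_\circ,w,s_l$. So we have defined a system $v=Mu+q$, and (2.4) gives a GAVE of dimension $n=O(p^2d^2)$.

The LCP is solved by taking $v_\circ=0$, all $s_l=0$, and $w=\xi_+$ in every gate. Indeed, all signals are then nonpositive, so $a_l\le-w\le0$. At this solution
$$x_\circ^*=1/\epsilon,\qquad w_0=1,\qquad X_d=2p,\qquad w_{d,2p}=1. \tag{3.3}$$

The idea is as follows. As $X_i$ rises from $-1$ to $2p$, the value $X_{i-1}$ rises from $-1$ to $2p$ a total of $p$ times. The pairs $(s_l,s_l-a_l)$ hold each latch near zero until everything it watches is almost feasible. So none of these rises can be skipped.

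### 3.2 Properties of the instances

The next lemma bounds solutions of Newton systems. In it, the constant terms of all the above formulas are multiplied by $\alpha$.

**Lemma 3.1.** *Let $\alpha,\varepsilon\ge0$, $\zeta\ge\alpha+\varepsilon/\eta_{d+1}$ and $v=Mu+\alpha q$. Suppose that each pair of each gate satisfies $|\vartheta u_j+(1-\vartheta)v_j|\le\varepsilon$ for some $\vartheta\in[0,1]$ depending on the pair. Let $Q$ be the maximum of $|w|,|f|,|h|,|\xi|$ over the gates $1,\dots,J$. Then:*

1. $Q\le2\Gamma(|w_0|+3\zeta)$;
2. $|w_0|\le2|\xi_0|+3\zeta$ *and* $|\omega_0-w_0|\le(|w_0|+\zeta)/2$;
3. *if $\xi_0\le\zeta$, then $\omega_0\le7\zeta$ and $w_0-\xi_0\ge-5\zeta$.*

*Proof.* In a latch, $s_l$ differs from $(1-\vartheta_l)a_l$ by at most $\varepsilon$. Substituting into (3.2) and solving for $h$ gives
$$h=c(\kappa\bar g-w)+\varepsilon',\qquad 0\le c\le\tfrac16,\quad|\varepsilon'|\le\varepsilon/6,$$
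where $\bar g$ is a convex combination of signals. For a plain gate take $c=\varepsilon'=0$. Now insert this into the condition for $(w,f)$. The coefficient of $w$ is $\vartheta+(1-\vartheta)(\eta+c)\ge\eta$, so
$$w=\gamma_1\xi+\gamma_2\kappa\bar g+\varepsilon'',\qquad\gamma_1,\gamma_2\ge0,\quad\gamma_1+\gamma_2\le1,\quad|\varepsilon''|\le2\zeta. \tag{3.4}$$
Here $|\kappa\bar g|\le\lambda Q$. Also $|h|\le(|w|+\lambda Q+\zeta)/6$ and $|f|\le|w|+|\xi|+|h|$.

Put $\Delta=\lambda Q+3\zeta$. By (3.4), the inputs and outputs of level $i$ are at most $|X_i|+m\Delta$ in absolute value. Therefore
$$|X_{i-1}|+\Delta\le m^4(|X_i|+\Delta),\qquad |X_d|+\Delta\le m(|w_0|+\Delta).$$
It follows that $Q\le\Gamma(|w_0|+\Delta)$. Since $\Gamma\lambda\le1/2$, this proves 1.

In particular $\lambda Q\le(|w_0|+3\zeta)/10$. With (3.4) and the bound on $h$, this proves 2.

Let $\xi_0\le\zeta$. Then (3.4) gives $w_0\le4\zeta$, so $\omega_0\le7\zeta$ by 2. Part 2 also gives $\lambda Q\le|\xi_0|/5+\zeta$. Hence
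$$\xi_0-w_0\le(1-\gamma_1)(\xi_0+|\xi_0|/5+\zeta)+2\zeta\le5\zeta. \qquad\square$$

**Proposition 3.1.** *Both families have the column $\mathcal W$-property. In family II, $A$ is nonsingular and $\|A^{-1}B\|<1$.*

*Proof.* Let $(A+BD)x=0$ and $y=Dx$. Then $v=Mu$, and every pair satisfies $\vartheta u_j+(1-\vartheta)v_j=0$ with $\vartheta=(1-D_{jj})/2$. For the sensor this gives $u_\circ=0$, so $\xi_0=0$. Lemma 3.1 with $\zeta=0$ gives $w_0=\omega_0=Q=0$. Thus all $a_l$ and $s_l$ vanish, and $x=0$. Lemma 2.1 proves the first claim.

For family II, let $v=Mu$ with $u\ne0$. Put $P_j=K_j^2\eta=K^2\Lambda^{2(J-j+1)}$ and
$$\mathcal E=\epsilon u_\circ^2+\sum_{j=0}^J\Big(P_jw_j^2+K_j^2\lambda\sum_l s_{jl}^2\Big)>0.$$
In each gate $h^2\le\frac18\lambda\sum_ls_l^2$. Hence $w_j^2$ and $h_j^2$ are at most $\mathcal E/P_j$.

For $j\ge1$, the input $\xi_j$ is a combination of earlier outputs, with absolute coefficients summing to at most $\sqrt\Lambda$. So $P_j\xi_j^2\le\mathcal E/\Lambda$. This also holds for $j=0$, by the choice of $\epsilon$. Consequently every signal satisfies $g_l^2\le9\mathcal E/P_J$. For a latch of family II, $K_j^2\kappa^2=P_j\Lambda^{-2J-2}\le P_J\Lambda^{-2}$.

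Gate $j$ contributes to $u^\top S^2v$ the amount
$$\begin{aligned}
&K_j^2\Big(\eta w^2-\eta w\xi+\lambda\sum_ls_l^2-2h^2-\lambda\kappa\sum_ls_lg_l\Big)\\
&\qquad\ge\tfrac12P_jw^2+\tfrac12K_j^2\lambda\sum_ls_l^2-\tfrac12P_j\xi^2-K_j^2\kappa^2\max_lg_l^2,
\end{aligned}$$
where the last term is absent for a plain gate. The subtracted terms total at most $\mathcal E/\Lambda$. So
$$u^\top S^2v\ge\mathcal E/2-(J+1)\mathcal E/\Lambda>0.$$
Thus $SMS^{-1}$ is positive definite, and $A$ is nonsingular. If $y\neq0$ and $x=-A^{-1}By$, then $\|y\|^2-\|x\|^2=4u^\top S^2v>0$. $\square$

## 4 Complexity analysis

Fix an instance of either family and a smoothing function satisfying (2.2) with the $\Lambda$ of Section 3. Fix a damped sequence with a cold or central start. We will derive a contradiction from the following assumption.

**Assumption 4.1.** There is $N<T$ such that $x^{(N)}$ is accurate and $\psi(0)\mu^{(N)}\le1$.

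### 4.1 Removing the effect of smoothing

For a cold start we first normalize. Note that $N\ge1$ by (3.3). Put $\varsigma_k=1-\prod_{j<k}(1-\alpha^{(j)})$. Then $z^{(k)}/\varsigma_k$, $k\ge1$, is a damped sequence with the same targets and with step sizes $\alpha^{(k)}/\varsigma_{k+1}\in(0,1]$. We work with this sequence from now on. Its first term is $(\mu,\hat x)$, where $\hat x$ is the first Newton point and $\mu\ge\beta^{(0)}$. Normalizing preserves the signs of all coordinates.

For either start, we attach a vector $y$ to each iterate. At the first term, let $y=\hat y=\beta^{(0)}\psi(0)e$ for a cold start and $y=\Phi(z^{(0)})$ for a central start. In both cases $y\le\Phi(z)$, and $(x,y)$ solves a system (2.1) with $\beta\le\mu$. Afterwards let $y^+=(1-\alpha)y+\alpha\hat y$. Here and below, a superscript $+$ refers to the next iterate.

We have $Ax+By=b$ throughout, so all quantities of Section 3 are defined at each iterate. For any such quantity $F$ write
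$$\delta F=F^+-(1-\alpha)F.$$
If $F$ is affine in $u$, then $\delta F=\alpha\hat F$, where $\hat F$ is its value at the Newton point. For $k'\le\tau$ and $\pi_k=\prod_{j=k}^{\tau-1}(1-\alpha^{(j)})$ we have
$$F^{(\tau)}=\pi_{k'}F^{(k')}+\sum_{k=k'}^{\tau-1}\pi_{k+1}(\delta F)^{(k)}. \tag{4.1}$$

If $y\le\Phi(z)$, then (2.1) gives $y_j^+\le\psi'(t_j)x_j^++\chi(t_j)\mu^+$. By convexity the right side is at most $\phi(\mu^+,x_j^+)$. So $y\le\Phi(z)$ at all iterates.

For a pair $(u,v)$ of scale $K'$, put $\vartheta=(1-\psi'(t_j))/2$ and $\chi=\chi(t_j)$. Then the preceding relations read
$$\vartheta\hat u+(1-\vartheta)\hat v=\frac{\beta\chi}{2K'},\quad \vartheta u+(1-\vartheta)v\le\frac{\mu\chi}{2K'},\quad \vartheta u^++(1-\vartheta)v^+\le\frac{\mu^+\chi}{2K'}. \tag{4.2}$$

**Lemma 4.1.** *Every Newton point satisfies $-1-\Lambda\beta/2\le\hat v_\circ\le\epsilon\Lambda\beta$. There is $k_0\le N$ such that $v_\circ^{(k_0)}\le-1/2$ and $\mu^{(k)}\le4\Lambda$ for $k_0\le k\le N$.*

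*Proof.* By (4.2), $(\vartheta/\epsilon+1-\vartheta)\hat v_\circ=\beta\chi/2-\vartheta/\epsilon$. By (2.3), $-\Lambda\le\chi\le2\Lambda\vartheta-1/\Lambda$. The first claim follows.

Call an iterate *low* if $u_\circ\le4\Lambda^2(1+\psi(0)\mu)$. We claim that if $\mu>4\Lambda$, then the current and the next iterate are both low. At both of them, (4.2) gives
$$(\vartheta+(1-\vartheta)\epsilon)u_\circ\le1+\mu\chi/2. \tag{4.3}$$
Since $\chi\le\psi(0)$, it suffices to show that $\vartheta\ge1/(4\Lambda^2)$.

Suppose not. Then $\psi'(t)>0$ and $\chi<-1/(2\Lambda)$, where $t=x_\circ/\mu$. Since $\psi\ge0$, we get $t\ge t\psi'(t)>1/(2\Lambda)$. Hence $x_\circ=(1-\epsilon)u_\circ+1>2$, and $u_\circ>0$. But the right side of (4.3) is negative at the current iterate. This proves the claim.

The first iterate is low. For a central start this follows from the claim, because $\mu^{(0)}\ge1/\epsilon$. For a cold start it follows from the equality in (4.2) with $\vartheta=1/2$.

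Iterate $N$ is not low. Otherwise, undoing the normalization would give $x_\circ^{(N)}\le1+8\Lambda^2<1/(2\epsilon)$, contrary to accuracy.

Let $k_0$ be the last low index not exceeding $N$. By the claim, $\mu^{(k)}\le4\Lambda$ on $[k_0,N]$. At $k_0$ we then have $u_\circ\le4\Lambda^2(1+4\Lambda^2)\le1/(2\epsilon)$. $\square$

From now on, all times lie in $[k_0,N]$, and all steps join two such times.

**Lemma 4.2.** *We have $\omega_0\le14$ and $\delta(w_0-\xi_0)\ge-10$. The increments $(\delta u,\delta v)$ satisfy the hypotheses of Lemma 3.1 with $\zeta=2$. For each pair $(u,v)$ of each gate, with $r=-\min\{u,v\}$:*

1. $r\ge-\theta$ *and* $\delta r\ge-\theta$;
2. $\max\{\delta u,\delta v\}\ge-\theta$;
3. *if $u\le v-\theta$ then $|\delta u|\le\theta$, and symmetrically for $v$.*

*Proof.* Consider first any step of the whole sequence. By (4.2), the increments satisfy the hypotheses of Lemma 3.1 with $\varepsilon=\alpha\beta\Lambda/(2K)$ and $\zeta=\alpha(1+\beta/(4\Lambda))$. Lemma 4.1 gives $\delta\xi_0\le\zeta$. So $\delta\omega_0\le7\zeta$ and $\delta(w_0-\xi_0)\ge-5\zeta$.

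The same argument with $\alpha=1$ applies to the first iterate. By induction, $\omega_0\le7(1+\mu/(4\Lambda))$ at all iterates. Within $[k_0,N]$ we have $\alpha\beta\le\mu^+\le4\Lambda$, so $\zeta\le2$. This proves the first assertions.

Within $[k_0,N]$, Lemma 4.1 also gives $|\delta\xi_0|\le3\Lambda^2/\theta$. By Lemma 3.1 and $|\delta s_l|\le|\delta a_l|+\varepsilon$, the increments of all gate pairs are at most $\Lambda^3/\theta$ in absolute value. Put $\theta'=4\Lambda^2\theta^6$. By (2.3) and (4.2),
$$r\ge-\theta',\qquad|\vartheta\,\delta u+(1-\vartheta)\delta v|\le\theta',\qquad \vartheta u+(1-\vartheta)v\le-r+\theta'.$$
The middle inequality gives 2. Moreover,
$$-r^+\le\vartheta u^++(1-\vartheta)v^+\le-(1-\alpha)r+2\theta',$$
which gives 1. If $u\le v-\theta$, the third inequality yields $1-\vartheta\le\theta'/\theta$. Then $|\delta u|\le\theta'+2\theta'\Lambda^3/\theta^2\le\theta$. $\square$

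### 4.2 The behavior of a latch

Call a latch *free* if $f\le w+\theta$ and $a_l\le3\theta$ for all $l$. The differences $w-f$ and $a_l$ are positive multiples of coordinates of $x$. By (3.3) and accuracy, the master and the last latch of level $d$ are free at time $N$.

**Lemma 4.3.**

1. *If a latch of level $i$ has $w>\max\{\kappa_iR_i,\theta\}$, then it is free and $w\le\xi+\lambda$. If a plain gate has $w>\theta$, then $w\le\xi+\lambda$.*
2. *A free latch has $h\le\theta$, $\omega\ge-3\theta$ and $\xi\ge-\lambda$.*

*Proof.* Lemma 4.2 gives $s_l\le(a_l)_++\theta$ and $\min\{w,f\}\le\theta$.

In case 1 we have $f\le\theta$. For a latch also $a_l\le2h$, so $h\le((2h)_++\theta)/8$, whence $h\le\theta$. Thus the latch is free. For both kinds of gates, $w-\xi=(f+h)/\eta\le2\theta/\eta\le\lambda$.

In case 2, $h\le4\theta/8$, and the zero signal gives $\omega\ge-3\theta$. Also $f\le2\theta$ and $f\le w+\theta$, so $f\le2\theta+\eta w$. Hence $-\eta\xi=f+h-\eta w\le3\theta$. $\square$

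The next lemma says that a Newton step does not push up the largest signal.

**Lemma 4.4.** *In every step, level $i$ has a signal with $g_l\ge R_i-2\theta$ and $\delta g_l\le\theta$.*

*Proof.* If $R_i\le2\theta$, take the zero signal. Assume that $R_i>2\theta$.

Suppose that $R_i$ is attained by $-w$ or $-f$ of a watched gate. If $|w-f|\ge\theta$, use Lemma 4.2(3). Otherwise both signals exceed $R_i-\theta$, and Lemma 4.2(2) applies.

Suppose that $R_i=-h$ for a watched latch. The signals of that latch are at most $R_i$, and so is its $-w$. Hence all its $a_l$ satisfy
$$a_l\le\kappa R_i+R_i-2R_i<-\theta.$$
Lemma 4.2(3) gives $|\delta s_l|\le\theta$ for all $l$. So $|\delta h|\le\theta$. $\square$

**Lemma 4.5.** *Let $\tau\le N$ be the first time, from $k'$ on, at which a given latch of level $i$ is free. Suppose that $\delta(w-\xi)\ge-\Lambda$ in the steps from $k'$ to $\tau$, and that $\pi_{k'}\omega^{(k')}\le3\eta_i$. Then at time $\tau$*
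$$R_i\le\lambda\eta_{i-1},\qquad w\le\lambda.$$

*Proof.* Let $r=-\min\{w,f\}$ and $r_l=(a_l)_+-s_l$ be the quantities of Lemma 4.2 for the pairs of this latch. Put
$$E=r+\lambda\sum_lr_l,\qquad Z=(f-w)_++\lambda\sum_l(a_l)_+ .$$
By (3.1), $Z=E+\eta(w-\xi)$. Since $\delta E\ge-2\theta$, we have $\delta Z\ge-2\Lambda\eta$. At time $\tau$ we have $Z\le2\theta$. So (4.1) yields
$$\pi_kZ^{(k)}\le3\Lambda T\eta\qquad(k'\le k\le\tau). \tag{4.4}$$

Consider a step before $\tau$, and put $Y=Z^+-\eta\,\delta(w-\xi)+2\theta$. We have $-\delta s_l\le\delta r_l+(1-\alpha)(a_l)_+$. Hence, for every set $\mathcal I$ of indices,
$$-\lambda\sum_{l\in\mathcal I}\delta s_l\le\delta E+2\theta+(1-\alpha)Z=Y. \tag{4.5}$$
In particular $Y\ge0$. The latch is not free, so one of two cases occurs.

- If $f>w+\theta$, then $\delta w\le\theta$. By (4.5), $\delta\omega=\delta w-2\delta h\le\theta+2Y$.
- If $\kappa R_i-\omega>3\theta$, take the signal $g_l$ of Lemma 4.4. It has $a_l\ge\theta$, so $|\delta(s_l-a_l)|\le\theta$. By (4.5), $\delta\omega=\kappa\,\delta g_l-\delta a_l\le2\theta-\delta s_l\le2\theta+Y/\lambda$.

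In both cases $\delta\omega\le2\theta+\Lambda^2(Z^++2\Lambda\eta)$. By (4.1), (4.4) and $\tau-k'<T$,
$$\omega^{(\tau)}\le3\eta+6\Lambda^3T^2\eta\le\Lambda^4\eta.$$
At time $\tau$ the latch is free. So $\kappa R_i\le\omega+3\theta$, and $w=\omega+2h\le\omega+2\theta$. Both are at most $2\Lambda^4\eta=2\Lambda^{-4}\kappa_i\eta_{i-1}$, which proves the lemma. $\square$

### 4.3 The lower bounds

**Lemma 4.6.** *There is a time $\tau_0$ at which $R_{d+1}\le\lambda\eta_d$ and $X_d\le-1/2$, and such that all gates $1,\dots,J$ satisfy $|\delta(w-\xi)|\le\Lambda$ in the steps from $\tau_0$ to $N$.*

*Proof.* Let $k'$ be the last time with $\omega_0<-1$, or $k'=k_0$ if there is no such time. Let $\tau_0$ be the first time from $k'$ on at which the master is free. It exists because the master is free at $N$.

We check that $\pi_{k'}\omega_0^{(k')}\le3\eta_{d+1}$. This is clear if $\omega_0^{(k')}<-1$. Otherwise $k'=k_0$. Lemma 4.1, (4.1) and Lemma 4.3(2) then give
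$$-(1+\lambda)\theta\le v_\circ^{(\tau_0)}\le-\pi_{k_0}/2+4\epsilon\Lambda^2T .$$
So $\pi_{k_0}\le4\theta$, and $\pi_{k_0}\omega_0^{(k_0)}\le56\theta\le3\eta_{d+1}$.

By Lemmas 4.2 and 4.5, at time $\tau_0$ we have $R_{d+1}\le\lambda\eta_d$ and $w_0\le\lambda$. Hence $X_d\le-1/2$.

On $[\tau_0,N]$ we have $-1\le\omega_0\le14$, so $|\delta\omega_0|\le15$. Lemma 3.1 with $\zeta=2$ gives $|\delta w_0|\le32$. It then gives $|\delta(w-\xi)|\le152\Gamma\le\Lambda$ for all other gates. $\square$

**Lemma 4.7.** *Let $1\le i\le d$ and $\tau_0\le k'\le k''\le N$. Suppose that $R_{i+1}\le\lambda\eta_i$ and $X_i\le-1/2$ at time $k'$, and that the last latch of level $i$ is free at time $k''$. Then $k''-k'\ge p^i$.*

*Proof.* We use induction on $i$.

At time $k'$, apply Lemma 4.3(1) to the latches of level $i$ in order. Each has input at most $-1/2$, and hence output at most $\lambda\eta_i$. Each also has $-h\le R_{i+1}$, so $\omega\le3\eta_i$. Thus Lemma 4.5 applies to all of them.

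Let $\tau_\nu$ be the first time from $k'$ on at which latch $\nu$ is free. We know that $\tau_{2p}\le k''$. Suppose that $\tau_\nu\le k''$, and consider time $\tau_\nu$. By Lemmas 4.5 and 4.3(2),
$$R_i\le\lambda\eta_{i-1},\qquad w_{i,\nu}\le\lambda,\qquad w_{i,\nu-1}\ge1-\lambda\ \text{ if }\nu>1.$$
By Lemma 4.3(1), every gate of level at most $i$ with $w>\lambda$ satisfies $w\le\xi+\lambda$, and is free if it is a latch. Following the chain of latches in both directions, we obtain
$$w_{i,\nu'}\ge1-\lambda\quad(\nu'<\nu),\qquad w_{i,\nu'}\le\lambda\quad(\nu'\ge\nu). \tag{4.6}$$
If $\nu>1$, latch $\nu-1$ is therefore free at $\tau_\nu$. Its output at its own first free time is at most $\lambda$, so $\tau_{\nu-1}<\tau_\nu$. Thus
$$k'\le\tau_1<\dots<\tau_{2p}\le k''.$$
This proves the case $i=1$.

Let $i\ge2$. At time $\tau_\nu$, every gate watched by level $i$ has $w\ge-\lambda$ and $w-\xi=(f+h)/\eta\ge-2\lambda$. Together with the upper bound above, this gives $|w-\xi_+|\le2\lambda$.

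By (4.6), $w'_{i,\nu'}-w''_{i,\nu'}$ is within $5\lambda$ of $1$ for $\nu'<\nu$, and within $5\lambda$ of $0$ otherwise. So $X_{i-1}$ is within $10pm\lambda\le1/4$ of $-1$ for odd $\nu$, and of $2p$ for even $\nu$. For even $\nu$ it follows that
$$w_{i-1,2p}\ge3/4-4p\lambda>\lambda,$$
so the last latch of level $i-1$ is free.

The induction hypothesis therefore applies to each of the $p$ disjoint intervals $[\tau_1,\tau_2],\dots,[\tau_{2p-1},\tau_{2p}]$. Each has length at least $p^{i-1}$. $\square$

Lemmas 4.6 and 4.7, with $i=d$, $k'=\tau_0$ and $k''=N$, give $N\ge T$. **Hence Assumption 4.1 is false for both families.**

**Theorem 4.1.** *For all integers $d\ge1$ and $p\ge2$ there is a rational GAVE with $A=I$ and $\sigma_{\max}(B)<1$, of dimension $O(p^2d^2)$ and of encoding length polynomial in $p$ and $2^d$, with the following property.*

*Let $\psi$ be an undershooting smoothing function, and let $d\ge d_0(\psi)$. Then no damped sequence with a cold or central start has an index $k<p^d$ at which $x^{(k)}$ is accurate and $\psi(0)\mu^{(k)}\le1$. For the function (1.2), $d_0=1$ and the condition on $\mu^{(k)}$ is void.*

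*In particular, $p=2$ gives the lower bound $2^{\Omega(\sqrt n)}$. The choice $p=2^d$ gives the lower bound $\ell^{\Omega(\log\ell)}$ in the encoding length $\ell$.*

*Proof.* Take family II and multiply $(A,B,b)$ on the left by $A^{-1}$. This changes neither the smoothing path nor the damped sequences. Proposition 3.1 gives the singular value condition. Condition (2.2) holds for large $d$, and for all $d$ in the case of (1.2). So the lower bound has just been proved.

Since $\eta_i=\eta_{i-1}^2\Lambda^{-2J-18}$, all parameters have $O(2^dJ\log\Lambda)$ bits. Matrix inversion keeps the encoding length polynomial. For $p=2^d$ we get $\ell=2^{O(d)}$ and $p^d=2^{d^2}$. $\square$

**Theorem 4.2.** *For every $d\ge1$ there is a GAVE with the column $\mathcal W$-property, of dimension $n=\Theta(d^2)$ and with integer entries of $O(n)$ bits, with the following property.*

*Let $\psi$ be any smoothing function, and let $d\ge d_0(\psi)$. Then every damped sequence with a cold or central start needs at least $2^d\ge2^{\sqrt n/14}$ iterations to produce an accurate $x^{(k)}$.*

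*Proof.* Take family I with $p=2$. Add a scalar unknown $x_\star$ and consider
$$x_\star=0,\qquad Ax+B(|x|-|x_\star|e)=b.$$
The matrices of Lemma 2.1 are block triangular for this system, so the column $\mathcal W$-property is preserved. For either start, $x_\star^{(k)}=0$ for all $k$. By (2.1), the remaining coordinates form a damped sequence of the original instance for the function $\psi-\psi(0)$. This function undershoots and vanishes at $0$, so the lower bound applies.

The dimension is $\Theta(d^2)$ and at most $144d^2+48d+3\le196d^2$. All parameters are powers of $\Lambda$ with $O(d^2)$ bits. Multiplying the equations by such a power makes the data integral. $\square$

**Remark 4.1.** Theorem 4.2 also holds under the interval regularity assumption of [12], with the dimension doubled. Write the system as $Ax+By=b$, $y-|x|=0$, with unknowns $(x,y)$. The Newton points in $x$ are unchanged. The interval matrix of this system consists of the matrices $\begin{pmatrix}A&B\\-D&I\end{pmatrix}$, whose determinants equal $\det(A+BD)\ne0$.

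## 5 The unshifted function

The following is a variant of the short-step analysis of interior-point theory; compare [13, 6]. We include a proof so that the comparison with Theorem 4.1 concerns exactly the same iteration.

**Proposition 5.1.** *Let $\psi(t)=\sqrt{1+t^2}$ and $\sigma_{\min}(A)>\sigma_{\max}(B)$, and let $z^{(0)}$ be on the smoothing path. Take $\alpha^{(k)}=1$ and $\beta^{(k)}=(1-\tau)\mu^{(k)}$ with $\tau=1/(20\sqrt n)$. Then*
$$\|x^{(k)}-x^*\|\le\frac{\sqrt n\,(1-\tau)^k\mu^{(0)}}{1-\|A^{-1}B\|}.$$

*Proof.* Let $y^{(0)}=\Phi(z^{(0)})$ and $y^+=\hat y$. Operations on vectors are componentwise. Put $\varphi=\Phi(z)$ and $\varrho=(\varphi-y)\varphi/\mu^2$. We prove by induction that $|x|\le y\le\varphi$ and $\|\varrho\|\le1/10$. This holds initially.

Put $u,v=(y\pm x)/2$ and $\bar u,\bar v=(\varphi\pm x)/2$, so that $4\bar u\bar v=\mu^2$. Equation (2.1) reads $\varphi y^+-xx^+=\mu\beta$. Hence, for some vector $\varpi$,
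$$u^+/\bar u=1-\tau+\varpi,\qquad v^+/\bar v=1-\tau-\varpi.$$
Let $U=(u^+-u)/\bar u$ and $V=(v^+-v)/\bar v$. The vectors $1-u/\bar u$ and $1-v/\bar v$ are nonnegative and sum to $2\varrho$. So
$$U+V=2(\varrho-\tau),\qquad|U-V-2\varpi|\le2\varrho.$$
Since $\|A^{-1}B\|<1$,
$$\mu^2U^\top V=\|y^+-y\|^2-\|x^+-x\|^2\ge0.$$
Therefore $\|U-V\|\le\|U+V\|$, and $\|\varpi\|\le2\|\varrho\|+\tau\sqrt n\le1/4$.

It follows that $u^+,v^+>0$, that is, $y^+>|x^+|$. Also $(\varphi^+)^2-(y^+)^2=\mu^2\varpi^2$. Thus $0\le\varrho^+\le\varpi^2/(1-\tau)^2$, and $\|\varrho^+\|\le1/10$. This completes the induction.

Finally, $0\le y-|x|\le\mu$ and $x-x^*=-A^{-1}B(y-|x^*|)$. Hence $\|x-x^*\|\le\|A^{-1}B\|(\sqrt n\,\mu+\|x-x^*\|)$, which gives the bound. $\square$

For rational data, $\log\|x^*\|$ and $\log\big(1/(1-\|A^{-1}B\|)\big)$ are bounded above by polynomials in the encoding length. Consider now $\sqrt{\mu^2+t^2}-\gamma\mu$ with fixed $\gamma\in[0,1]$, under the singular value condition, from central starts with $\mu^{(0)}$ of polynomial length. Proposition 5.1 and Theorem 4.1 show that some choice of step sizes and targets always reaches an accurate $x$ with $\mu\le1$ in polynomially many iterations **if and only if $\gamma=0$**.

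## 6 Conclusions

From cold or central starts, the algorithm of [5] cannot be made polynomial by changing its step sizes within $(0,1]$ or its targets for $\mu$. Under the singular value condition and from central starts, removing the shift from its smoothing function is enough to allow a polynomial method. Under the column $\mathcal W$-property, no smoothing function of Definition 2.1 is enough.

These are worst-case results in exact arithmetic, on badly conditioned instances. They concern the iteration and do not bound the complexity of GAVE itself. They do not cover step sizes above 1 or arbitrary starting points. We do not know whether $\sqrt n$ can be replaced by $n$, or whether Theorem 4.1 can be improved to $2^{n^{\Omega(1)}}$ for data of polynomial length.
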